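\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\Int}{\mathsf{int}}

\begin{document}
\begin{frontmatter}

\title{Diminishing Returns of Fumigation under Hard Infection Caps in the Ross--Macdonald Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under hard infection caps, the Ross--Macdonald model has an admissible set $\A$ and a maximal robust positively invariant set $\M$. The ratio of their areas has been proposed as a measure of the efficiency of fumigation. We ask how much area fumigation can buy, for arbitrary positive parameters and caps below one. At a critical fumigation rate the area jumps from zero to a positive value, and from there on it is concave, jointly in the fumigation and recovery rates. Unless both caps become critical together, the growth just after the jump follows a power law with an explicit exponent smaller than one. The ratio $\Area(\M)/\Area(\A)$ is either zero or at least an explicit quantity that depends only on the caps and on the ratio of the extreme fumigation rates. When the latter ratio is at least two, this bound is optimal up to an absolute constant.
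\end{abstract}

\begin{keyword}
Ross--Macdonald Model, Infection Cap, Admissible Set, Robust Invariance, Barrier, Concavity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Set-based epidemic management asks from which states a cap on infection can be kept forever. For the Ross--Macdonald model of a mosquito-borne disease, \cite{DS16} answered this question by computing the viability kernel, or \emph{admissible set}, $\A$. Uncertain parameters were treated by \cite{SD19}. Using the theory of barriers of \cite{DL13}, \cite{EALS20} added a cap on infected mosquitoes and constructed the \emph{maximal robust positively invariant set} $\M$, from which every allowed fumigation strategy is safe. They called the system \emph{comfortable-viable} when both sets are nontrivial.

\cite{EALS20} close by observing that the two sets move apart as the range $[u_{\min},u_{\max}]$ of fumigation rates widens, and they propose
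\[
\rho\triangleq\Area(\M)/\Area(\A)
\]
as a measure of what fumigation can achieve. To our knowledge, this monotonicity is all that is known about the areas of the nontrivial sets. Does each further unit of fumigation make fewer states safe than the one before? And how small can a nonzero $\rho$ be?

Convexity results are available for other measures of an epidemic. They concern the growth rate of the linearised model, \cite{C81}, reproduction numbers, \cite{SB21} and \cite{DDZ22}, and the trajectories of linear positive systems with diagonal control and of convex-monotone systems, \cite{CMCCB14} and \cite{RB14}. They do not settle our questions. The sets $\A$ and $\M$ depend on the transient peaks of a saturating model, and these peaks are not convex in the rates (Remark~\ref{rem:notconvex}).

We prove the following, for all positive parameters and all caps in $]0,1[$.
\begin{itemize}
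\item Where it is nonzero, the area is jointly concave in the fumigation and recovery rates (Theorem~\ref{thm:concave}). The proof rests on a quadratic inequality between the sensitivities of the barrier.
\item From any initial state, the peak of human infection is jointly quasiconvex in the constant fumigation rate, the recovery rate and the logarithm of the mosquito density (Corollary~\ref{cor:peak}).
\item The area jumps at a critical rate $u^*$. Unless both caps are critical at $u^*$, the further gain is of order $(u-u^*)^{1-\nu}$, where $\nu\in\,]0,1[$ is the ratio of the eigenvalues at the endemic equilibrium (Theorem~\ref{thm:onset}).
\item A nonzero $\rho$ has a lower bound that is independent of the transmission and recovery rates. For $u_{\max}\ge2u_{\min}$ we determine its infimum up to an absolute constant. It is of order $u_{\min}/u_{\max}$ for caps bounded away from one, and it tends to zero logarithmically as either cap tends to one (Theorem~\ref{thm:gap}).
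\end{itemize}

Section~\ref{sec:prelim} recalls the model and its barriers. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:example} evaluates them for a dengue outbreak, Section~\ref{sec:management} draws consequences for planning, and Section~\ref{sec:conclusion} concludes.

\section{Summary of the Model and its Barriers}\label{sec:prelim}

Let $x$ and $y$ be the infected proportions of mosquitoes and humans. The model is
\begin{equation}\label{eq:RM}
\begin{aligned}
\dot x&=f_1(x,y)\triangleq ay(1-x)-ux,\\
\dot y&=f_2(x,y)\triangleq bx(1-y)-\gamma y,
\end{aligned}
\end{equation}
with $a,b,\gamma>0$ and a measurable input $u(t)\in[u_{\min},u_{\max}]$, where $0<u_{\min}<u_{\max}$. Here $u$ is the mosquito mortality under fumigation, $\gamma$ is the human recovery rate, and $b$ is proportional to the number of mosquitoes per human. In \cite{EALS20}, $(x,y,a,b)$ is written $(x_1,x_2,A_m,A_h)$.

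The constraint set is $G\triangleq[0,\bar x]\times[0,\bar y]$, with $\bar x,\bar y\in\,]0,1[$. The set $\A$ (resp.\ $\M$) consists of the initial states whose solution stays in $G$ for some (resp.\ every) input. For constant $u$ the problem is unchanged by the exchange
\begin{equation}\label{eq:sym}
(x,a,u,\bar x)\longleftrightarrow(y,b,\gamma,\bar y).
\end{equation}

We use two standard facts. First, $[0,1]^2$ is invariant and \eqref{eq:RM} is cooperative there. Solutions are therefore componentwise nondecreasing in the initial state and nonincreasing in $u(\cdot)$ and $\gamma$. For constant $u$, a solution that starts where $f_1,f_2\le0$ is nonincreasing in time, see \cite[Ch.~3]{S95}. Second, for constant $u$ every nonzero solution converges to
\[
E=(E_1,E_2)\triangleq\left(\frac{(ab-u\gamma)_+}{b(a+u)},\frac{(ab-u\gamma)_+}{a(b+\gamma)}\right),
\]
see \cite{LY76}.

Let $K(u,\gamma)$ be the set of initial states whose solution with constant rates $(u,\gamma)$ stays in $G$. By comparison,
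\[
\A=K(u_{\max},\gamma),\qquad \M=K(u_{\min},\gamma).
\]
From now on $u$ is constant, and we study
\[
F(u,\gamma)\triangleq\Area\,K(u,\gamma).
\]

We have $K=K_h\cap K_m$, where $K_h$ (resp.\ $K_m$) is the set of states in $[0,1]^2$ from which $y\le\bar y$ (resp.\ $x\le\bar x$) holds forever. The set $K_h$ is closed, and it is a \emph{lower set}: with any point it contains all componentwise smaller points of the square. Comparison and continuous dependence give
\begin{equation}\label{eq:rightcont}
K_h(u,\gamma)=\bigcap_{\varepsilon>0}K_h(u+\varepsilon,\gamma)=\bigcap_{\varepsilon>0}K_h(u,\gamma+\varepsilon).
\end{equation}
The conditions $E_2\le\bar y$ and $E_1\le\bar x$ define two convex sets of positive rates,
\begin{align*}
D_h&\triangleq\{(u,\gamma):\gamma(u+a\bar y)\ge ab(1-\bar y)\},\\
D_m&\triangleq\{(u,\gamma):u(\gamma+b\bar x)\ge ab(1-\bar x)\}.
\end{align*}
Outside $D\triangleq D_h\cap D_m$ we have $K=\{0\}$. For fixed $\gamma$, the pair $(u,\gamma)$ lies in $D$ if and only if
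\begin{equation}\label{eq:ustar}
u\ge u^*\triangleq\max\left\{\frac{ab(1-\bar y)}{\gamma}-a\bar y,\ \frac{ab(1-\bar x)}{\gamma+b\bar x}\right\}.
\end{equation}
Finally, put
\[
z\triangleq\frac{\gamma\bar y}{b(1-\bar y)},\qquad \Omega\triangleq\{x\ge z,\ 0\le y\le\bar y\}.
\]
The flow is tangent to the human cap at $(z,\bar y)$.

Apart from the case of rates on the boundary of $D_h$ or $D_m$, the next two lemmas are essentially due to \cite{DS16} and \cite{EALS20}. We prove them in the form that we need.

\begin{lem}\label{lem:barrier}
For $(u,\gamma)\in\Int(D_h)$, the backward orbit of $(z,\bar y)$ in $\mathbb R^2$ traces a decreasing graph $x=\varphi(y)$, $0\le y\le\bar y$. On it $f_1<0$, and $f_2>0$ for $y<\bar y$. With $\Phi\triangleq\min\{1,\varphi\}$,
\begin{equation}\label{eq:Kh}
K_h=\{0\le y\le\bar y,\ 0\le x\le\Phi(y)\}.
\end{equation}
On $\partial D_h$, \eqref{eq:Kh} holds with $\Phi$ defined as the limit from larger $u$ or, equivalently, from larger $\gamma$.
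\end{lem}
\begin{pf}
We have $f_2>0$ on $\Omega\setminus\{(z,\bar y)\}$, and
\begin{equation}\label{eq:f1z}
f_1(z,\bar y)=\frac z\gamma\big(ab(1-\bar y)-\gamma(u+a\bar y)\big),
\end{equation}
which is negative in $\Int(D_h)$. The function $f_1$ decreases in $x$, increases in $y$ for $x<1$, and is negative for $x\ge1$. So $f_1<0$ on $\Omega$. Backwards in time from $(z,\bar y)$, $x$ increases at most exponentially, $y$ decreases and $f_2$ increases. The orbit therefore reaches $y=0$ in finite time.

If $z\ge1$, then $f_1,f_2\le0$ at $(1,\bar y)$, and \eqref{eq:Kh} holds with $\Phi=1$. If $z<1$, then $(z,\bar y)\in K_h$ because $f_1,f_2\le0$ there. The part of the graph with $x\le1$ then lies in $K_h$, and so do all smaller points. A solution that starts to the right of the graph cannot meet it. Nor can it remain in $\Omega$, since $E\notin\Omega$. It therefore crosses $y=\bar y$. The last assertion follows from \eqref{eq:rightcont}.
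\end{pf}

\begin{lem}\label{lem:one}
Let $(u,\gamma)\in D$. If $z\ge\bar x$, then $G\subset K_h$. If $z<\bar x$, then $G\subset K_m$.
\end{lem}
\begin{pf}
The first claim follows from $\Phi\ge\min\{1,z\}$. It says that $f_2(\bar x,\bar y)\le0$ implies $G\subset K_h$. If $z<\bar x$, then $f_1(\bar x,\bar y)<f_1(z,\bar y)\le0$ by \eqref{eq:f1z}, and the second claim follows by \eqref{eq:sym}.
\end{pf}

\section{Analysis of the Area}\label{sec:analysis}

\subsection{Sensitivities of the barrier}

Let $(u,\gamma)\in\Int(D_h)$. We parametrise the barrier by $s\triangleq\bar y-y$, and a prime denotes $d/ds$. Put
\begin{gather*}
B\triangleq b(1-y),\quad k\triangleq\frac1{1-y},\quad w\triangleq u+ay,\\
\Delta\triangleq y(\gamma w-aB),\qquad v\triangleq B\varphi-\gamma y.
\end{gather*}
Thus $v$ is the value of $\dot y$ on the barrier. From $\dot v=Bf_1-(b\varphi+\gamma)v$ and $\dot s=-v$ we obtain
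\begin{equation}\label{eq:v}
v'=kv+w+k\gamma+\frac{\Delta}{v},\qquad v(0)=0.
\end{equation}

This equation is singular at $s=0$. However, $\Delta(0)>0$, so the equation for $ds/dv$ is analytic there, and $s$ is $v^2$ times a positive analytic function of $v$ and the parameters. Hence, near $s=0$, $v$ is $\sqrt s$ times a positive analytic function of $\sqrt s$ and the parameters. It follows that $v(s)$ is smooth in $(u,\gamma,b)$ for all $s\in\,]0,\bar y]$, and that its parameter derivatives are $O(\sqrt s)$.

The coefficient $\mu\triangleq k-\Delta/v^2$ of the linearisation of \eqref{eq:v} is bounded above on $]0,\bar y]$. So if $Z'=\mu Z+g$, with $Z(0^+)=0$ and $g$ integrable, then
\[
Z(s)=I[g](s)\triangleq\int_0^s\exp\Big(\int_\sigma^s\mu\Big)g(\sigma)\,d\sigma .
\]
All the functions $g$ below are $O(s^{-1/2})$. Define
\begin{gather*}
P\triangleq\partial_uv,\qquad Q\triangleq\partial_\gamma v,\qquad S\triangleq-2b\,\partial_bv,\\
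R\triangleq wP+\gamma Q-v.
\end{gather*}

\begin{lem}\label{lem:cone}
For $0<s\le\bar y$ we have $P,Q,S>0$ and
\begin{equation}\label{eq:cone}
S^2<4aB\,PQ.
\end{equation}
Moreover, $0<R<S$ wherever $s>0$ and $\varphi\le1$.
\end{lem}
\begin{pf}
Differentiating \eqref{eq:v} gives $P=I[g_1]$, $Q=I[g_2]$ and $S=I[2ayB/v]$, where
\[
g_1=1+\frac{\gamma y}v=\frac{B\varphi}v,\qquad g_2=k+\frac{wy}v .
\]
This proves positivity. On the barrier $f_1=ay-w\varphi<0$, so $g_1g_2>aBy^2/v^2$. Hence $ayB/v<\sqrt{aB}\sqrt{g_1g_2}$. Since $B$ increases with $s$, the Cauchy--Schwarz inequality yields
\[
S<2\sqrt{aB}\;I[\sqrt{g_1g_2}]\le2\sqrt{aB\,PQ}.
\]

Next, write \eqref{eq:v} as $v'=\mu v+w+k\gamma+2\Delta/v$. Using $y'=-1$ and $w'=-a$, we find
\begin{align*}
R'&=\mu R+\frac{2ayB}v-aP,\\
(R-ayP)'&=\mu(R-ayP)+\frac{ayB}{v}(2-\varphi).
\end{align*}
The first identity gives $R=S-aI[P]<S$. If $\varphi\le1$ at $s$, then $\varphi\le1$ on $[0,s]$, and the second identity gives $R>ayP\ge0$.
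\end{pf}

\begin{lem}\label{lem:hessian}
Wherever $s>0$ and $\varphi\le1$, the Hessian of $v(s)$ with respect to $(u,\gamma,\log b)$ is negative definite.
\end{lem}
\begin{pf}
Fix a nonzero direction $(\alpha,\beta,2\delta)$. Let $p$ and $q$ be the first and second derivatives of $v$ in this direction, so that $p=\alpha P+\beta Q-\delta S$. The corresponding derivatives of $\Delta$ are
\[
\Delta_1=y(\alpha\gamma+\beta w-2\delta aB),\quad \Delta_2=y(2\alpha\beta-4\delta^2aB).
\]
Put $r\triangleq p/v$, $X\triangleq\alpha-wr$ and $Y\triangleq\beta-\gamma r$. Differentiating \eqref{eq:v} twice gives
\begin{align}
q'-\mu q&=\frac{\Delta_2-2\Delta_1r+2\Delta r^2}{v}\nonumber\\
&=\frac{2y}{v}\Big[XY-aB\big((r-\delta)^2+\delta^2\big)\Big].\label{eq:q}
\end{align}
It suffices to show that the bracket is negative on $]0,s]$. By the definition of $R$,
\[
PX+QY=\delta S-rR=\delta(S-R)-(r-\delta)R .
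\]
Lemma~\ref{lem:cone} gives $(S-R)^2+R^2\le S^2$. Therefore
\[
4PQ\,XY\le(PX+QY)^2\le S^2\big((r-\delta)^2+\delta^2\big).
\]
If $(r,\delta)\ne(0,0)$, the bracket is negative by \eqref{eq:cone}. If $r=\delta=0$, then $(X,Y)=(\alpha,\beta)\ne0$ and $PX+QY=0$, so $XY<0$. Thus $q(s)<0$.
\end{pf}

\subsection{Diminishing returns}

\begin{thm}\label{thm:concave}
The area $F$ is concave on $D$, and strictly concave along every segment in $D$ on which $K\ne G$. More generally, $\int_{K(u,\gamma)}\pi\,dx\,dy$ is concave on $D$ for every bounded $\pi\ge0$ that is nonincreasing in $x$ and in $y$.
\end{thm}
\begin{pf}
Fix $b$ and $y<\bar y$. By Lemma~\ref{lem:hessian}, $\varphi=(v+\gamma y)/B$ has a negative definite Hessian in $(u,\gamma)\in\Int(D_h)$ wherever $\varphi<1$.

It follows that $\Phi=\min\{1,\varphi\}$ is concave on $\Int(D_h)$. Otherwise, on some segment, $\Phi$ minus its chord would have a negative interior minimum. At that point $\Phi<1$, so its second derivative would be negative, which is impossible at a minimum. Concavity extends to $D_h$, because $\Phi$ is the limit of its translates $u\mapsto u+\varepsilon$ as $\varepsilon\downarrow0$.

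The function $\xi\mapsto\int_0^{\min\{\bar x,\xi\}}\pi(x,y)\,dx$ is concave and nondecreasing. Composing it with $\Phi(y)$ and integrating over $y$ shows that $\int_{G\cap K_h}\pi$ is concave on $D_h$. By \eqref{eq:sym}, $\int_{G\cap K_m}\pi$ is concave on $D_m$. At each point of $D$, one of these two sets equals $G$, by Lemma~\ref{lem:one}. Hence, throughout $D$,
\[
\int_K\pi=\int_{G\cap K_h}\pi+\int_{G\cap K_m}\pi-\int_G\pi ,
\]
which is concave.

For strictness, note that $\partial D_h$ and $\partial D_m$ are arcs of hyperbolas, so the interior points of a segment in $D$ lie in $\Int(D)$. If $K\ne G$ at such a point, we may assume $z<\bar x$ by \eqref{eq:sym}. Then $\varphi<\bar x$ for an interval of values of $y$ and all nearby rates. These values of $y$ contribute a strictly concave term to $F$.
\end{pf}

\begin{cor}\label{cor:peak}
Fix $a$ and an initial state $(x_0,y_0)\in[0,1]^2$. The sublevel sets of the peak $\sup_{t\ge0}y(t)$, as a function of the constants $(u,\gamma,\log b)$, are convex.
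\end{cor}
\begin{pf}
We may assume that the initial state is nonzero and that the level $\bar y$ satisfies $y_0\le\bar y$ and $0<\bar y<1$. The sublevel set is given by
\[
\log\gamma+\log(u+a\bar y)-\log b\ge\log\big(a(1-\bar y)\big)
\]
together with $\Phi(y_0)\ge x_0$. The first condition defines a convex set. In its interior,
\[
\log\varphi=\log(v+\gamma y)-\log b-\log(1-y)
\]
is locally concave wherever $\varphi<1$, and has a negative definite Hessian there if $y<\bar y$, by Lemma~\ref{lem:hessian}. The argument of the previous proof shows that $\log\Phi(y)$ is concave for $y<\bar y$. For $y=\bar y$, $\log\Phi=\min\{0,\log z\}$ is concave as well.
\end{pf}

\begin{rem}\label{rem:notconvex}
The peak itself is not convex. For a nonzero initial state strictly below $E$, it equals $E_2$ for all nearby rates. This function is affine in $u$, while $\partial_u\partial_\gamma E_2\ne0$. In particular, $y(t)$ cannot be convex in $(u,\gamma)$ for all $t$, as it is in the linearised model.
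\end{rem}

\subsection{The critical rate}

When $ab>u\gamma$, the Jacobian at $E$ has positive off-diagonal entries. Its eigenvalues are $-\lambda_+<-\lambda_-<0$, where $\lambda_\pm$ are the roots of
\begin{equation}\label{eq:eig}
\lambda^2-(u+\gamma+aE_2+bE_1)\lambda+ab-u\gamma=0.
\end{equation}

\begin{lem}\label{lem:critical}
Let $(u,\gamma)\in\partial D_h$, so that $E=(z,\bar y)$. Exactly one nonconstant orbit converges to $E$ within $\Omega$. It is a graph $x=\varphi_0(y)$, $0\le y<\bar y$, and $\varphi_0$ is the decreasing limit of the barriers for $(u+\varepsilon,\gamma)$, or for $(u,\gamma+\varepsilon)$, as $\varepsilon\downarrow0$. The function $v_0\triangleq B\varphi_0-\gamma y$ is positive for $s>0$, solves \eqref{eq:v}, and satisfies $v_0=\lambda_+s+O(s^2)$.
\end{lem}
\begin{pf}
At the node $E$ the slow eigenvector is positive, and the fast one has entries of opposite signs. All orbits converging to $E$ are tangent to the slow direction, except the two halves of the smooth strong stable manifold. Only one of these halves approaches $E$ within $\Omega$, and no slow orbit does. On this half $\dot s=-\lambda_+s+O(s^2)$.

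Since $P,Q>0$, the perturbed barriers $\varphi_\varepsilon$ decrease to a limit $\varphi_0\ge z$. The equation $d\varphi/dy=f_1/f_2$ is regular in $\Omega\cap\{y<\bar y\}$, so the graph of $\varphi_0$ is an orbit. From $z\le\varphi_0\le\varphi_\varepsilon$ and $\varphi_\varepsilon(\bar y)\to z$ we get $\varphi_0(y)\to z$ as $y\to\bar y$. This orbit thus converges to $E$ within $\Omega$.
\end{pf}

\begin{thm}\label{thm:onset}
Fix $\gamma$ and write $F(u)=F(u,\gamma)$. Evaluate $E$ and $\nu\triangleq\lambda_-/\lambda_+$ at $u=u^*$. Then $F(u)=0$ for $u<u^*$, whereas $F(u^*)\ge E_1E_2>0$. If $E=(\bar x,\bar y)$, then $K(u^*,\gamma)=G$. Otherwise there are $c,C>0$, depending on the parameters and caps, such that for all small $\varepsilon>0$,
\[
c\,\varepsilon^{1-\nu}\le F(u^*+\varepsilon)-F(u^*)\le C\,\varepsilon^{1-\nu}.
\]
\end{thm}
\begin{pf}
At $u^*$ the equilibrium $E$ lies in $G$ and on one of the caps. The rectangle $[0,E_1]\times[0,E_2]$ is invariant. This proves all but the last claim.

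By \eqref{eq:sym}, it suffices to treat $E=(z,\bar y)$ with $z<\bar x$, provided that we allow both perturbations $(u+\alpha\varepsilon,\gamma+\beta\varepsilon)$, $(\alpha,\beta)\in\{(1,0),(0,1)\}$. Below, $c$ and $C$ denote positive constants independent of $s$ and of small $\varepsilon$.

At the critical rates $\Delta=-a(b+\gamma)ys$ and $\lambda_+\lambda_-=a(b+\gamma)\bar y$. Put $m\triangleq a(b+\gamma)ys/v_0\ge0$. By Lemma~\ref{lem:critical}, on $]0,\bar y]$,
\[
cs\le v_0\le Cs,\quad m=\lambda_-+O(s),\quad \frac m{v_0}=\frac\nu s+O(1).
\]
The difference $h\triangleq v_\varepsilon-v_0$ is nonnegative, uniformly bounded, and zero at $s=0$. By \eqref{eq:v},
\begin{equation}\label{eq:h}
h'=kh+\varepsilon(\alpha+k\beta)+\frac{\varepsilon y(\alpha\gamma+\beta w)+mh}{v_0+h}.
\end{equation}
In particular $h$ is increasing.

On $]0,\varepsilon]$ we have $v_0\le C\varepsilon$, and the numerator in \eqref{eq:h} is at least $c(\varepsilon+h)$. So $h'\ge c$. Also $hh'\le C(\varepsilon+h)$, which gives $h(\varepsilon)^2\le C\varepsilon(\varepsilon+h(\varepsilon))$. Hence
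\[
c\varepsilon\le h(\varepsilon)\le C\varepsilon .
\]

On $[\varepsilon,\bar y]$, \eqref{eq:h} gives $h'\le(\nu/s+C)h+C\varepsilon/s$, and therefore $h\le C\varepsilon^{1-\nu}s^\nu$. Using this bound in \eqref{eq:h},
\[
\frac{h'}h\ge\frac m{v_0+h}\ge\frac m{v_0}-\frac{mh}{v_0^2}\ge\frac\nu s-C-C\varepsilon^{1-\nu}s^{\nu-2}.
\]
Because $\nu<1$, the last two terms have bounded integrals over $[\varepsilon,\bar y]$. Hence $h\ge c\varepsilon^{1-\nu}s^\nu$ there.

For small $\varepsilon$, Lemma~\ref{lem:one} shows that the gain in area is
\[
\int_0^{\bar y}\big(\min\{\bar x,\varphi_\varepsilon\}-\min\{\bar x,\varphi_0\}\big)ds,
\]
and $\varphi_\varepsilon-\varphi_0=(h+\beta\varepsilon y)/B$. The upper bound follows. For the lower bound, integrate over a fixed interval of small positive $s$ on which $\varphi_\varepsilon<\bar x$ for all small $\varepsilon$.
\end{pf}

\begin{rem}
The strict inequalities of \cite{DS16} leave out the case $u_{\max}=u^*$, and those of \cite{EALS20} place it among the desperate cases, where $\A=\{0\}$. In fact $\A$ has positive area there.
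\end{rem}

\subsection{The efficiency ratio}

Put $\kappa\triangleq u_{\max}/u_{\min}$. Concavity might suggest that a nonzero $\rho$ is at least $1/\kappa$. Theorem~\ref{thm:onset} shows that this is false: for $u_{\min}=u^*$ and $E\ne(\bar x,\bar y)$, the quantity $1-\rho$ is of order $(\kappa-1)^{1-\nu}$ as $\kappa\downarrow1$. The correct bound involves
\[
\theta(t)\triangleq\frac2{t^2}\Big(\log\frac1{1-t}-t\Big)=1+\frac{2t}3+\frac{t^2}2+\cdots .
\]
Let $C_0\triangleq e/(e-1)$ and $L(s)\triangleq\log\frac{1-y}{1-\bar y}$. Then $L'=k\ge1$ and $\int_0^{\bar y}L\,ds=\theta(\bar y)\bar y^2/2$.

\begin{lem}\label{lem:bounds}
For $(u,\gamma)\in D_h$,
\[
\min\{1,\ z+us/b\}\le\Phi\le C_0\,(z+uL/b).
\]
\end{lem}
\begin{pf}
By passing to the limit we may assume $(u,\gamma)\in\Int(D_h)$. Along solutions,
\[
\frac d{dt}(bx+uy)=y\big(ab-u\gamma-b(a+u)x\big).
\]
This is nonpositive for $x\ge E_1$. Since $E_2\le\bar y$ and $f_2(E)=0$, we have $E_1\le z$. Thus $b\varphi+uy\ge bz+u\bar y$ on the barrier, which is the lower bound.

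Where $\varphi\le1$ we have $-f_1\le u\varphi$ and $f_2\ge B(\varphi-z)$, so $(1-z/\varphi)\varphi'\le u/B$. Integrating gives
\[
\varphi-z-z\log(\varphi/z)\le uL/b .
\]
As $z\log(\varphi/z)\le\varphi/e$, the upper bound holds while $\varphi\le1$. It persists for larger $s$, because there $\Phi=1$ and $L$ increases. It is trivial if $z\ge1$.
\end{pf}

\begin{lem}\label{lem:scale}
Let $H\triangleq\Area(G\cap K_h)$. For $(u,\gamma)\in D_h$ and $\kappa_1,\kappa_2\ge1$,
\[
H(\kappa_1u,\kappa_2\gamma)\le C_0\max\{\kappa_1\theta(\bar y),\kappa_2\}\,H(u,\gamma).
\]
\end{lem}
\begin{pf}
We first show that, for all $\ell\ge0$,
\begin{equation}\label{eq:trunc}
\int_0^{\bar y}\min\{\ell,L\}\,ds\le\theta(\bar y)\int_0^{\bar y}\min\{\ell,s\}\,ds .
\end{equation}
The two integrals equal $\int_0^\ell n_1$ and $\int_0^\ell n_0$, where $n_1(t)$ and $n_0(t)$ are the lengths of $\{L>t\}$ and $\{s>t\}$ in $[0,\bar y]$. On $[0,\bar y[$ we have $n_1\ge n_0=\bar y-t$ and $dn_1/dt\ge-1$, so $n_1/n_0$ is nondecreasing. Beyond $\bar y$ we have $n_0=0$. Thus $n_1-\theta(\bar y)n_0$ is first nonpositive and then nonnegative. Its total integral is zero, and \eqref{eq:trunc} follows.

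If $z\ge\bar x$, then $H(u,\gamma)=\Area(G)$ and there is nothing to prove. Otherwise Lemma~\ref{lem:bounds} gives
\[
H(u,\gamma)\ge z\bar y+\int_0^{\bar y}\min\{\bar x-z,us/b\}\,ds,
\]
and it bounds $H(\kappa_1u,\kappa_2\gamma)$ above by
\[
C_0\Big(\kappa_2z\bar y+\kappa_1\int_0^{\bar y}\min\{\bar x-z,uL/b\}\,ds\Big).
\]
Now apply \eqref{eq:trunc} with $\ell=b(\bar x-z)/u$.
\end{pf}

\begin{thm}\label{thm:gap}
Fix the caps and the fumigation bounds, and let
\[
N\triangleq\max\{\kappa\,\theta(\bar y),\ \theta(\bar x)\}.
\]
Let $\rho_*$ be the infimum of $\rho$ over all $a,b,\gamma>0$ for which $\M\ne\{0\}$. Then
\[
\frac{1-1/e}{N}\le\rho_*\le\frac{\kappa}{\kappa-1}\cdot\frac6N .
\]
\end{thm}
\begin{pf}
\emph{Lower bound.} If $\M\ne\{0\}$, then $(u_{\min},\gamma)$ and $(u_{\max},\gamma)$ lie in $D$. The number $z$ does not depend on $u$, so the same alternative of Lemma~\ref{lem:one} holds for $\M$ and $\A$. If $z<\bar x$, Lemma~\ref{lem:scale} with $(\kappa_1,\kappa_2)=(\kappa,1)$ gives $1/\rho\le C_0\kappa\theta(\bar y)$. If $z\ge\bar x$, we apply it after the exchange \eqref{eq:sym}, with $(\kappa_1,\kappa_2)=(1,\kappa)$. This gives $1/\rho\le C_0\max\{\theta(\bar x),\kappa\}$. In both cases $1/\rho\le C_0N$.

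\emph{Upper bound.} Given $u>0$ and a small $z\in\,]0,1/2[$, choose
\[
a=\frac{uz}{\bar y(1-z)},\quad b=\frac{2u\bar y(1+z)}z,\quad\gamma=\frac{bz(1-\bar y)}{\bar y}.
\]
Then $E=(z,\bar y)$. For $\kappa z<\bar x$, the pairs $(u,\gamma)$, $(\kappa u,\gamma)$ and $(u,\kappa\gamma)$ lie in $D$, and $F=H$ at all three.

Consider the segment $(x,y)=(z(1+\sigma),\bar y(1-\sigma))$, $0<\sigma\le1$. On it, for the rates $(u,\gamma)$,
\begin{align*}
-f_1&=uz\sigma\Big(2+\frac{(1-\sigma)z}{1-z}\Big)<2uz\sigma(1+z),\\
\frac z{\bar y}f_2&\ge\frac z{\bar y}\,bz\sigma=2uz\sigma(1+z).
\end{align*}
So $x+zy/\bar y$ is strictly increasing there. A solution that starts in $K_h$ strictly to the right of the segment must therefore stay to its right, and it converges to $E$ within $\Omega$. Since $K_h$ is a lower set, one such initial state would yield a horizontal interval of them. This contradicts Lemma~\ref{lem:critical}. Hence
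\[
F(u,\gamma)\le\tfrac32z\bar y .
\]

For $x\ge z$ and $0\le y\le\bar y$ we have $ay(1-x)\le uz$. On the barrier for $(\kappa u,\gamma)$ this gives $-f_1\ge\chi ux$, with $\chi=\kappa-1$. On the barrier for $(u,\kappa\gamma)$ we have $x\ge\kappa z$, and the same inequality holds with $\chi=1-1/\kappa$. In both cases $f_2\le Bx$, so $\varphi\ge\chi uL/b$. For small $z$ this last function stays below $\bar x$. The area at the larger rates is then at least
\[
\frac{\chi u}b\cdot\frac{\theta(\bar y)\bar y^2}2=\frac{\chi\,\theta(\bar y)\,z\bar y}{4(1+z)} .
\]
The ratio of the two areas is thus at most $6(1+z)/(\chi\theta(\bar y))$.

Let $z\to0$. The first case, with $u=u_{\min}$, gives $\rho_*\le6/((\kappa-1)\theta(\bar y))$. In the second case choose $u$ so that $\gamma=u_{\min}$, and apply \eqref{eq:sym}. This gives $\rho_*\le6\kappa/((\kappa-1)\theta(\bar x))$. The smaller of the two bounds is the one stated.
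\end{pf}

\section{Numerical Example}\label{sec:example}

Take the parameters for dengue in Cali that are used by \cite{EALS20}: $a=0.076608$, $b=0.0722633$, $\gamma=0.1$ and $[u_{\min},u_{\max}]=[0.0333,0.05]$. The values below follow from \eqref{eq:ustar}, \eqref{eq:eig}, Lemma~\ref{lem:bounds} and Theorem~\ref{thm:gap}, without integrating the system.

\begin{center}
\begin{tabular}{lcc}
\hline
Caps $(\bar x,\bar y)$ & $(0.7,0.2)$ & $(0.15,0.2)$\\
\hline
Critical rate $u^*$ & $0.0290$ & $0.0425$\\
Critical cap & human & mosquito\\
$F(u^*)/\Area(G)$ & $\ge0.55$ & $\ge0.86$\\
Exponent $1-\nu$ & $0.89$ & $0.94$\\
Nonzero values of $\rho$ & $\ge0.30$ & $\ge0.36$\\
\hline
\end{tabular}
\end{center}

In both cases more than half of the constraint set becomes safe at once at the critical rate. The last row holds for all $a$, $b$ and $\gamma$. For the Cali values, $\rho>0$ in the first case, while $\rho=0$ in the second because $u_{\min}<u^*$.

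\section{Management of epidemics with the area function}\label{sec:management}

The results bear on the choice of fumigation capacity in three ways.
\begin{itemize}
\item \emph{The ratio bounds the value of further capacity.} If $\M\ne\{0\}$, concavity gives, for all $u\ge u_{\max}$,
\[
\frac{F(u)}{\Area(\A)}\le1+(1-\rho)\frac{u-u_{\max}}{u_{\max}-u_{\min}} .
\]
On $[u_{\min},u_{\max}]$ the reverse inequality holds.
\item \emph{Dividing a budget between fumigation and treatment is a convex problem.} Suppose that the cost of the rates $(u,\gamma)$ is convex, and that the initial state has a bounded density that is nonincreasing in each coordinate. The probability that the caps can be kept is zero outside $D$ and concave on $D$. It is to be maximised over the convex set of affordable rates in $D$.
\item \emph{Spare capacity should be spread.} Suppose that independent districts share a capacity $\sum_ju_j$ that exceeds $\sum_ju_j^*$, and that $\sum_jF_j(u_j)$ is maximised subject to $u_j\ge u_j^*$. Some district is above its critical rate, where its marginal return is finite by concavity. By Theorem~\ref{thm:onset}, the marginal return at a critical rate is infinite, unless both caps are critical together. With that exception, every district receives strictly more than its critical rate.
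\end{itemize}

\section{Conclusion}\label{sec:conclusion}

In the Ross--Macdonald model, the area made safe by fumigation is zero below a critical rate, jumps at that rate, and is concave afterwards. The efficiency ratio of \cite{EALS20} cannot take values between zero and $(1-1/e)/N$, and for $\kappa\ge2$ this bound has the right order in $\kappa$ and in both caps. We have not determined the exact value of $\rho_*$. Our proofs use the planar structure of the model, and it remains to be seen what replaces concavity in models with incubation or with several host groups.

\end{document}
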